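# A Short Proof of the Recurrence of Optimum for Quantized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with quantized weights and activations are trained by adding a surrogate gradient to float weights and quantizing the result. For a one-hidden-layer model with binary or ternary weights, Long, Yin and Xin proved that the quantized iterates visit the global optimum infinitely often, provided the teacher is close to a quantized state. We give a short, self-contained proof of their theorem. One perceptron-type inequality handles the dynamics for both bit-widths. In the binary case we obtain exactly their explicit condition. In the ternary case we obtain more: the optimum is recurrent for every teacher.

## 1 Introduction

Storing the weights and activations of a neural network in one or two bits makes inference cheap, but it makes training a discrete problem. The weights must lie in a quantized set $\mathcal Q$, and the sample loss has zero gradient almost everywhere. The usual remedy is the iteration
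$$
y^{t+1}=y^t-\eta_t\tilde\nabla f(w^t),\qquad w^{t+1}=\mathrm{proj}_{\mathcal Q}(y^{t+1}).\tag{QUANT}
$$
Here $y^t$ is a vector of float weights, as in BinaryConnect [5], and $\tilde\nabla f$ is the *coarse gradient* of the loss, obtained from a straight-through estimator (STE) [3]. The sequence $\{w^t\}$ usually does not converge, so one asks whether it keeps returning to the optimum.

### 1.1 Related works

The recurrence theorem is due to Long, Yin and Xin [11]; numbering and comparisons below refer to their arXiv version. For binary weights they estimate the time each coordinate spends with the wrong sign. For ternary weights they show that $y^t$ tends to infinity, confine it asymptotically to an orthant, and then confine it to a cone within that orthant. This takes seven lemmas (Lemmas 5–11) and three propositions on orthants, cones and vertices. We know of no other proof. Jeong, Xin and Yin [9] prove a finite-sample recurrence result for a binary teacher, again by coordinate-wise occupation times. Eamaz [7] studies the long-run behavior of STE training in deep networks.

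Our estimate for the dynamics uses classical ideas. In the present model, QUANT is Welling's herding recursion [13], with variable steps and a target outside the convex hull of the states. Bach, Lacoste-Julien and Obozinski [1] identified herding with the Frank–Wolfe method [8] for the squared distance to the target. Convergence of the averaged iterates to the nearest point of the hull is thus an instance of Frank–Wolfe convergence. We prove it directly, by the squared-norm computation from the perceptron theorem of Block [4] and Novikoff [12]. Links between BinaryConnect, dual averaging and conditional gradient methods appear in [2, 6].

### 1.2 Main contributions

We split the teacher as $w^*=p+r$, where $p$ is the nearest point in the convex hull of the normalized quantized states. This has three consequences.

1. A single lemma, valid for both bit-widths, replaces all tracking of individual coordinates.
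2. The binary condition of [11] follows by evaluating one inner product.
3. In the ternary case, $p$ and $r$ have a common normalized quantization, and this gives recurrence with no condition on the teacher.

No result of [11] is used in the proofs.

**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 outlines the argument. The Appendix contains complete proofs, including those of the preliminary formulas.

## 2 Preliminaries

### 2.1 Problem Setup

The setting is that of [11]. The input $Z\in\mathbb R^{m\times n}$ has independent standard Gaussian entries, and the network outputs $v^\top\sigma(Zw)$. Here $v\in\mathbb R^m\setminus\{0\}$ is fixed and $\sigma(x)=\mathbf 1_{\{x>0\}}$ acts entrywise. Labels come from a teacher $w^*$ with $\|w^*\|=1$. The task is
$$
\min_{w\in\mathcal Q\setminus\{0\}}\ f(w):=\tfrac12\,\mathbb E\Big[\big(v^\top\sigma(Zw)-v^\top\sigma(Zw^*)\big)^2\Big].\tag{1}
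$$
The set $\mathcal Q$ consists of the nonnegative multiples of the vectors in $\{\pm1\}^n$ (binary case) or in $\{0,\pm1\}^n$ (ternary case). The learning rates satisfy $0<\eta_t\le\eta$ and $\sum_t\eta_t=\infty$.

We call the unit vectors in $\mathcal Q$ *states*. They form a finite set $S$. For $x\in\mathbb R^n$, put
$$
h(x)=\max_{q\in S}\langle x,q\rangle,\qquad M(x)=\{q\in S:\langle x,q\rangle=h(x)\}.
$$
Since $S\supseteq\{\pm1/\sqrt n\}^n$, we have $h(x)>0$ whenever $x\ne0$.

### 2.2 Characterization of Optimal Solutions

The first two lemmas are known Gaussian computations [15, 11].

**Lemma 1.** *For $w\neq0$, we have $f(w)=\frac{\|v\|^2}{2\pi}\arccos\frac{\langle w,w^*\rangle}{\|w\|}$. Hence the optimal states of (1) are the elements of $M(w^*)$.*

### 2.3 Coarse Gradient

The ReLU STE replaces $\sigma'$ in the chain rule by the derivative of $\max\{x,0\}$, which is $\sigma$ itself. This gives
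$$
\tilde\nabla f(w)=\mathbb E\Big[Z^\top\big(\sigma(Zw)\odot v\big)\,\big(v^\top\sigma(Zw)-v^\top\sigma(Zw^*)\big)\Big].
$$

**Lemma 2.** *For $w\ne0$, we have $\tilde\nabla f(w)=c\,\big(\frac{w}{\|w\|}-w^*\big)$, where $c=\frac{\|v\|^2}{2\sqrt{2\pi}}$.*

### 2.4 Weight Quantization Step

Up to scale, quantization is linear maximization over $S$.

**Lemma 3.** *For $x\ne0$, the points of $\mathcal Q$ nearest to $x$ are exactly the vectors $h(x)q$ with $q\in M(x)$. In particular, they all have the same norm.*

Ternary quantization is known to be a thresholding [10, 14]. We will not need the value of the threshold. Define
$$
T_\tau(x)_j=\mathrm{sign}(x_j)\,\mathbf 1_{\{|x_j|>\tau\}},\qquad
\Lambda(x)=\left\{\frac{T_\tau(x)}{\|T_\tau(x)\|}:0<\tau<\|x\|_\infty\right\}.
$$
The set $\Lambda(x)$ is the vertex set of [11]. Its elements have strictly nested supports, on which they carry the signs of $x$. In particular $|\Lambda(x)|\le n$.

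**Lemma 4 (Ternary Case).** *For $x\ne0$, we have $M(x)\subseteq\Lambda(x)$.*

## 3 Main Results

As in [11], we normalize each $w^t$. By Lemma 2 this leaves $\{y^t\}$ unchanged. With $\gamma_t=c\eta_t$, Lemmas 2 and 3 turn QUANT into
$$
y^{t+1}=y^t+\gamma_t(w^*-w^t),\qquad w^t\in M(y^t).\tag{2}
$$
The initialization $y^0$ is arbitrary, and ties may be broken in any way. If $y^t=0$, any state is allowed.

**Theorem 1.** *Let $\hat w\in M(w^*)$ be a normalized quantization of the teacher. There is an $\epsilon>0$, depending only on the bit-width and on $n$, such that $\|w^*-\hat w\|<\epsilon$ implies $w^t=\hat w$ for infinitely many $t$. One may take $\epsilon=2/n$ for binary weights and $\epsilon=\infty$ for ternary weights.*

This contains Theorem 1 of [11]. That paper also gives an explicit version for each bit-width, and both are covered in Section 4. Its results on divergence and on the possible limit points follow from the same argument.

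**Corollary 1.** *Suppose $w^*\notin\mathcal Q$. Then $\{w^t\}$ does not converge. In the ternary case, every state visited infinitely often lies in $\Lambda(w^*)$, so there are at most $n$ such states.*

## 4 Proof Sketch

Let $R\subseteq S$ be the set of states visited infinitely often. Let $p$ be the point of the convex hull $\operatorname{conv}S$ nearest to $w^*$, and put $r=w^*-p$. The next lemma is all we need to know about the dynamics.

**Lemma 5.** *We have $p\in\operatorname{conv}R$ and $R\subseteq M(r)$.*

The idea is to subtract from $y^t$ a drift with velocity $r$. Each step of the remainder has nonpositive inner product with its current position, so the remainder grows sublinearly. Hence $y^t$ has asymptotic velocity $r$, and the iterates $w^t$ average to $p$.

### 4.1 Binary Weights

Here $\operatorname{conv}S$ is a cube, and $p$ is obtained by clipping $w^*$. The condition below, which is the one in [11], says that $p$ has a larger inner product with $\hat w$ than any state other than $\hat w$ does. An average of those other states therefore cannot equal $p$.

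**Theorem 1 (Binary Case).** *If $\hat w\in M(w^*)$ satisfies*
$$
\delta:=\sum_{j:\,|w_j^*|<1/\sqrt n}|w_j^*-\hat w_j|<\frac2{\sqrt n},
$$
*then $\hat w\in R$.*

The inequality must be strict: in Example 1 of [11], $\delta=2/\sqrt n$ and the optimum is never visited.

### 4.2 Ternary Weights

By Lemmas 4 and 5, $p$ is an average of recurrent states that are thresholdings of $r$. Thresholding such an average returns one of the states being averaged. This gives $M(p)\subseteq R\subseteq M(r)$, so the linear functions $\langle p,\cdot\rangle$ and $\langle r,\cdot\rangle$ have a common maximizer on $S$. The optimum maximizes their sum, so it maximizes each of them and lies in $R$.

**Theorem 1 (Ternary Case).** *For every unit vector $w^*$, we have $M(w^*)\subseteq R$.*

**Remark 1.** The ternary statement in [11] writes $w^*=\sum_{q\in\Lambda(w^*)}\lambda_q q$ and assumes $0<\sum_{q\ne\hat w}\lambda_q<1$. That assumption excludes some teachers. Take $w_j^*=(jH_n)^{-1/2}$, where $H_n=\sum_{j\le n}1/j$. The state with $k$ nonzero entries has coefficient $\sqrt k\,(w_k^*-w_{k+1}^*)$, with $w^*_{n+1}=0$. This coefficient lies between $1/(2(k+1)\sqrt{H_n})$ and $1$, so $\sum_{q\ne\hat w}\lambda_q\to\infty$ as $n\to\infty$.

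## 5 Concluding Remarks

Recurrence of the optimum reduces to a question about the nearest point of a polytope. The reduction, Lemma 5, uses only that $S$ is a finite set of unit vectors. The bit-width enters afterwards, through the shape of the polytope. The ternary states on a proper face have nested supports, which forces the optimum to recur. The binary cube has no such structure, and there a condition on the teacher is needed.

## Appendix

### A. The preliminary formulas

*Proof of Lemmas 1 and 2.* Let $z\sim\mathcal N(0,I_n)$ and $D(z)=\sigma(z^\top w)-\sigma(z^\top w^*)$. The residual in (1) is $\sum_i v_iD(Z_i)$, where the $Z_i$ are the rows of $Z$. The rows are independent and $\mathbb E D(z)=0$, so terms involving two different rows vanish in expectation. Thus
$$
f(w)=\tfrac12\|v\|^2\,\mathbb E[D(z)^2],\qquad
\tilde\nabla f(w)=\|v\|^2\,\mathbb E[zD(z)\sigma(z^\top w)].
$$
By rotational invariance, the hyperplane $z^\perp$ separates $w$ from $w^*$ with probability equal to their angle divided by $\pi$. This probability is $\mathbb E[D(z)^2]$, which proves Lemma 1.

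Almost everywhere, $zD(z)$ is even and $\sigma(z^\top w)+\sigma(-z^\top w)=1$. The second expectation therefore equals $\frac12\mathbb E[zD(z)]$. Lemma 2 now follows from $\mathbb E[z\sigma(z^\top u)]=u/\sqrt{2\pi}$ for unit vectors $u$. ∎

*Proof of Lemma 3.* The points of $\mathcal Q$ are the vectors $\alpha q$ with $\alpha\ge0$ and $q\in S$. With $h=h(x)>0$,
$$
\|x-\alpha q\|^2=\|x\|^2-h^2+(\alpha-h)^2+2\alpha\big(h-\langle x,q\rangle\big).
$$
The last two terms are nonnegative. Both vanish exactly when $\alpha=h$ and $q\in M(x)$. ∎

*Proof of Lemma 4.* Let $q\in M(x)$, so that $u=h(x)q$ is a point of $\mathcal Q$ nearest to $x$. Let $\alpha$ be the magnitude of its nonzero entries. Since $\{0,\pm\alpha\}^n\subseteq\mathcal Q$, each $u_j$ is a point of $\{0,\pm\alpha\}$ nearest to $x_j$. If $|x_j|=\alpha/2$, switching $u_j$ between $0$ and $\alpha\,\mathrm{sign}(x_j)$ would give a nearest point of a different norm, contrary to Lemma 3. Hence $u=\alpha T_{\alpha/2}(x)$, and $q\in\Lambda(x)$. ∎

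### B. Recurrence

**Lemma 5.** *We have $p\in\operatorname{conv}R$ and $R\subseteq M(r)$.*

*Proof.* Put $\Gamma_t=\sum_{s<t}\gamma_s$ and $e^t=y^t-\Gamma_t r$. By (2),
$$
e^{t+1}=e^t+\gamma_t(p-w^t).\tag{3}
$$
Since $w^t\in M(y^t)$ and $p\in\operatorname{conv}S$, we have $\langle y^t,p-w^t\rangle\le0$. Since moving from $p$ towards $w^t$ cannot decrease the distance to $w^*$, we have $\langle r,p-w^t\rangle\ge0$. Hence $\langle e^t,p-w^t\rangle\le0$. Together with $\|p-w^t\|\le2$, this gives
$$
\|e^{t+1}\|^2\le\|e^t\|^2+4\gamma_t^2 .
$$
Summing yields $\|e^t\|^2\le\|y^0\|^2+4c\eta\,\Gamma_t$. As $\Gamma_t\to\infty$, we get $e^t/\Gamma_t\to0$. By (3) and by the definition of $e^t$, respectively,
$$
\frac{\sum_{s<t}\gamma_sw^s}{\sum_{s<t}\gamma_s}\to p
\qquad\text{and}\qquad
\frac{y^t}{\Gamma_t}\to r .
$$
Only finitely many $s$ have $w^s\notin R$. Deleting them from both sums does not change the first limit, so $p$ lies in the closed set $\operatorname{conv}R$.

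If $q\in R$ and $q'\in S$, then $\langle y^t/\Gamma_t,\,q-q'\rangle\ge0$ for infinitely many $t$. The second limit gives $\langle r,q-q'\rangle\ge0$, so $q\in M(r)$. ∎

**Theorem 1 (Binary Case).** *If $\hat w\in M(w^*)$ and $\delta<2/\sqrt n$, then $\hat w\in R$.*

*Proof.* We have $\operatorname{conv}S=[-1/\sqrt n,1/\sqrt n]^n$ and $\hat w_jw_j^*\ge0$ for all $j$. So $p_j=w_j^*$ if $|w_j^*|<1/\sqrt n$, and $p_j=\hat w_j$ otherwise. Hence
$$
\langle\hat w,p\rangle=1-\frac{\delta}{\sqrt n}>1-\frac2n .
$$
Every state $q\ne\hat w$ differs from $\hat w$ in some sign, so $\langle\hat w,q\rangle\le1-2/n$. Since $p\in\operatorname{conv}R$, the set $R$ must contain $\hat w$. ∎

**Theorem 1 (Ternary Case).** *For every unit vector $w^*$, we have $M(w^*)\subseteq R$.*

*Proof.* If $r=0$, the unit vector $w^*=p$ is a convex combination of unit vectors in $R$, so it equals one of them. Then $M(w^*)=\{w^*\}\subseteq R$.

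Let $r\neq0$. By Lemmas 5 and 4, we can write $p=\sum_{i=1}^k\theta_iq_i$ with $\theta_i>0$ and distinct $q_i\in R\subseteq\Lambda(r)$. Order the $q_i$ so that their supports satisfy $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_k$. Then $p$ vanishes outside $A_k$, and
$$
p_j=\mathrm{sign}(r_j)\sum_{l=i}^k\frac{\theta_l}{\sqrt{|A_l|}}\qquad\text{for }j\in A_i\setminus A_{i-1}.
$$
These sums are positive and decrease with $i$. Thus $p\ne0$ and $\Lambda(p)=\{q_1,\dots,q_k\}$. Using Lemmas 4 and 5 again,
$$
M(p)\subseteq\Lambda(p)\subseteq R\subseteq M(r).
$$
Now take any $\hat w\in M(w^*)$ and any $q\in M(p)$. Since $q\in M(r)$,
$$
\langle p,\hat w\rangle=\langle w^*,\hat w\rangle-\langle r,\hat w\rangle\ \ge\ \langle w^*,q\rangle-\langle r,q\rangle=\langle p,q\rangle .
$$
Hence $\hat w\in M(p)\subseteq R$. ∎

*Proof of Theorem 1.* The ternary case has just been proved. In the binary case, $\|w^*-\hat w\|<2/n$ implies $\delta\le\sqrt n\,\|w^*-\hat w\|<2/\sqrt n$. ∎

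*Proof of Corollary 1.* The only unit vectors in $\operatorname{conv}S$ are the states, so $r\ne0$. If $\{w^t\}$ converged to $q$, then $R=\{q\}$. Lemma 5 would give $p=q$ and $h(r)=\langle w^*-q,q\rangle\le0$, which is impossible.

In the ternary case, $R\subseteq\Lambda(r)$ and $p$ is an average of elements of $\Lambda(r)$. So $p_j=\mathrm{sign}(r_j)\,\varphi(|r_j|)$ for some nondecreasing $\varphi$ with $\varphi(0)=0$. The map $a\mapsto a+\varphi(a)$ is strictly increasing, so $w^*=r+p$ has the same signs as $r$ and the same ordering of magnitudes, including ties. Therefore $\Lambda(w^*)=\Lambda(r)\supseteq R$. ∎
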